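# How Much Better is Fractional? Sharp Limits for Derivative-Augmented Neural Operators on Three One-Dimensional PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehouachi and Jabari supply neural operators with derivatives of learnable order. For $W$ parameters and $H^s$ inputs in dimension $d$, they give the approximation bound $O(W^{-s/d})$. We determine how far such features can go on three one-dimensional problems. We consider mean-zero Sobolev balls with $s>1/2$, orders in a fixed interval $[0,b]$, and features computed to a precision polynomial in the target error $\varepsilon$.

For viscous Burgers flow, the optimal size of a derivative-augmented Fourier neural operator with smooth activation is $\Theta(\log(1/\varepsilon))$. The algebraic bound therefore improves to an exponential one, and no further. The gain requires about $\log(1/\varepsilon)$ different orders: any fixed number, however chosen, leaves the size at least a power of $1/\varepsilon$. For Darcy flow, the optimal error exponent in the number of spatial integrals rises from $s+1$ to $2s+1$ and stops there. For transport it stays at $s$. The lower bounds cover every backbone built from continuous pointwise maps and finitely many spatial integrals, at any depth.

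## 1 Introduction

A Fourier neural operator (FNO) [2] processes each location separately and couples locations through finitely many integrals. What it can compute thus depends on what each location is told. The $\partial$-NO construction of Mehouachi and Jabari [1] enlarges this local input to

$$\big(x,\ u(x),\ D^{\beta_1}u(x),\dots,D^{\beta_k}u(x)\big)$$

with trainable orders $\beta_j$. Their approximation bound concerns the integer orders up to the PDE order $m$, and it is an upper bound only. Their case for fractional orders is statistical.

**Our question is about the ceiling:** what is the best rate that any choice of orders can deliver, and how many orders does it take?

We answer in three steps. First, $k$ derivatives of small positive order reproduce an *antiderivative* with error $e^{-ck}$ (§3). This gives exponential convergence for Burgers' equation (§4). Second, no placement of the orders, and no nonlinear processing of them in our class of backbones, does essentially better (§5). On a mean-zero $H^s$ ball, with orders in $[0,b]$ and polynomial feature precision, the smallest $\varepsilon$-accurate $\partial$-FNO with smooth activation has

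$$\boxed{W=\Theta\big(\log(1/\varepsilon)\big)}$$

parameters. Third, the gain depends sharply on the equation (§6). The table gives the number $N$ of spatial integrals required under the same assumptions on inputs and features. Its exponents hold up to an arbitrarily small loss.

| Equation | $k=o(\log(1/\varepsilon))$ orders | Any number of orders |
|---|---|---|
| Burgers | at least $\varepsilon^{-1/(3s+3)}$ | $O(\sqrt{\log(1/\varepsilon)})$ |
| Darcy | $\varepsilon^{-1/(s+1)}$ | $\varepsilon^{-1/(2s+1)}$ |
| Transport | $\varepsilon^{-1/s}$ | $\varepsilon^{-1/s}$ |

The last column is attained with $O(\log(1/\varepsilon))$ orders.

How do these results relate to existing theory? Three lines of work are close.

- *Emulation bounds* give algebraic rates for PDE solution operators on inputs of finite smoothness [4–8]. Deng et al. [5] already use the Cole–Hopf transform for Burgers' equation.
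- *Exponential rates* are known for analytic data [9]. Ours needs only $s>1/2$.
- *Lower bounds* are known for large classes of operators [10, 11], for families of governing laws [8], and for architectures with linear reconstruction [12]. Ours concern one fixed PDE and allow arbitrary continuous processing of nonlocal features at every point.

To our knowledge, no lower bound on the number of derivative orders was previously available. The classical tools are credited where they are used.

## 2 Background

### 2.1 Fractional Derivatives

Identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $[0,2\pi)$. For real $\beta$, the Weyl derivative is

$$D^\beta u=\sum_{\xi\ne0}(i\xi)^\beta\hat u(\xi)e^{i\xi x},$$

with the principal branch. The same symbol defines $D^\beta$ on $\mathbb R$ for $\beta\ge0$.

**Assumption 2.1 (Inputs and Orders).** Fix $s>1/2$ and $R,b>0$. Inputs lie in

$$B_s=\Big\{u\in C^\infty(\mathbb T;\mathbb R):\ \hat u(0)=0,\ \sum_\xi|\xi|^{2s}|\hat u(\xi)|^2\le R^2\Big\}.$$

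The features are $\Phi[u]=(D^{\beta_j}u)_{j=0}^k$, with $\beta_0=0$ and all $\beta_j\in[0,b]$.

Smoothness only ensures that every feature is defined. No norm above $H^s$ is bounded on $B_s$. The orders may depend on $\varepsilon$. Constants $c,C>0$ may depend on the fixed parameters, but never on $\varepsilon$, $k$ or the orders.

### 2.2 Neural Operators

**Definition 2.2 (Backbone).** A *backbone with $N$ global variables* acts on a bounded measurable field $v:\mathbb T\to\mathbb R^{k+1}$ by

$$z_j=\int_{\mathbb T}F_j\big(x,v(x),z_1,\dots,z_{j-1}\big)\,dx\quad(1\le j\le N),\qquad \mathcal N[v](x)=F\big(x,v(x),z\big).$$

Here $F_j$ and $F$ are arbitrary continuous real functions, with $x\in[0,2\pi]$. A *$\partial$-NO* is a backbone together with a choice of orders.

An FNO consists of a pointwise affine lifting, layers $h\mapsto\sigma(\mathsf Mh+\mathsf b+\mathcal Kh)$, and a pointwise affine readout. Each $\mathcal K$ is a matrix Fourier multiplier with finitely many nonzero entries. The *size* $W$ of a $\partial$-FNO is $k$ plus the number of nonzero weights, summed over layers. Each multiplier entry uses at most two real integrals, so a $\partial$-FNO fits Definition 2.2 with

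$$k\le W,\qquad N\le2W.\tag{1}$$

The definition also covers averaging neural operators [13] and Transolver [3], whose tokens are regularized ratios of integrals. It does not cover the local convolutions of CNO or LocalNO.

**Definition 2.3 (Accuracy).** A $\partial$-NO is *$(\varepsilon,\eta)$-accurate* for $\mathcal G$ if

$$\|\mathcal N[v]-\mathcal G[u]\|_{L^1}\le\varepsilon\quad\text{whenever } u\in B_s\text{ and }\max_j\|v_j-D^{\beta_j}u\|_\infty\le\eta.$$

*Polynomial precision* means $\eta=\varepsilon^A$ for a fixed $A$, which may be arbitrarily large. In other words, the network must work when its features have $O(\log(1/\varepsilon))$ correct digits. This holds automatically if its error on exact features is at most $\varepsilon/2$ and its backbone has $L^\infty\to L^1$ Lipschitz constant polynomial in $1/\varepsilon$. Lower bounds in $L^1$ carry over to every $L^p$.

### 2.3 Three Concrete Examples

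**Burgers.** Fix $\nu,T>0$. Let $\mathcal G_{\rm B}$ be the time-$T$ map of $\partial_tu+u\,\partial_xu=\nu\,\partial_{xx}u$. With the heat kernel $G(x)=\frac1{2\pi}\sum_\xi e^{-\nu T\xi^2}e^{i\xi x}$, the Cole–Hopf formula reads

$$\mathcal G_{\rm B}[u]=-2\nu\,\theta'/\theta,\qquad\theta=G*e^{V},\qquad V=-\tfrac1{2\nu}D^{-1}u.\tag{2}$$

**Darcy.** Let $\mathcal G_{\rm D}[u]$ be the pressure $p$ solving $(e^up')'=0$ with $p(0)=0$ and $p(2\pi)=1$. Then

$$\mathcal G_{\rm D}[u](x)=I_u(x)/I_u(2\pi),\qquad I_u(x)=\int_0^xe^{-u(y)}\,dy.$$

**Transport.** Let $\mathcal G_{\rm tr}[u]=u(\cdot-\pi)$, the time-$\pi$ map of $\partial_tu+\partial_xu=0$.

## 3 Extrapolation in the Order: How Integrals Emerge

Why should derivatives help when (2) calls for an antiderivative? The value $D^\beta u(x)$ is analytic in $\beta$, so samples at positive orders can be extrapolated to negative ones. Put $\gamma=(s-\frac12)/2$ and $b_0=\min(b,\gamma/2)$.

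**Theorem 3.1 (Order Extrapolation).** Fix an integer $q\ge1$. For every $k\ge1$ and the orders $\beta_j=jb_0/k$, there are real $c_1,\dots,c_k$ with $\sum_j|c_j|\le e^{Ck}$ and

$$\sup_{u\in B_s}\Big\|D^{-q}u-\sum_{j=1}^kc_jD^{\beta_j}u\Big\|_\infty\le Ce^{-ck}.$$

*Proof.* We adapt the contour representation of Müntz–Legendre polynomials [14] to imaginary arguments. Set

$$Q(\zeta)=\prod_{j=1}^k\frac{\zeta-\beta_j}{2\gamma-\beta_j-\zeta},\qquad\rho=\frac{q+\gamma/2}{q+3\gamma/2}<1.$$

Then $|Q(-q)|\le\rho^k$. Choose $L\ge q+\gamma+1$ with $\rho\frac{L+\gamma}{L-\gamma}<1$, and integrate around the half-disc $\{\operatorname{Re}\zeta\le\gamma,\ |\zeta-\gamma|\le L\}$. The residue theorem gives

$$\frac1{2\pi i}\oint\frac{Q(-q)}{Q(\zeta)}\frac{(i\xi)^\zeta}{\zeta+q}\,d\zeta=(i\xi)^{-q}-\sum_jc_j(i\xi)^{\beta_j},\qquad c_j=\frac{-Q(-q)}{(q+\beta_j)Q'(\beta_j)}.$$

On the straight side $|Q|=1$, and on the arc $|Q|\ge(\frac{L-\gamma}{L+\gamma})^k$. On both, $|\zeta+q|\ge1$ and $|(i\xi)^\zeta|\le e^{\pi L/2}|\xi|^\gamma$ for $|\xi|\ge1$. The integral is therefore at most $Ce^{-ck}|\xi|^\gamma$. Since $s-\gamma>1/2$, Cauchy–Schwarz gives $\sum_\xi|\xi|^\gamma|\hat u(\xi)|\le C$, which proves the error bound.

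For the coefficients,

$$\sum_j|c_j|\le\sum_j\frac{(2\gamma)^k(k/b_0)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(2\gamma)^k(2k/b_0)^{k-1}}{(k-1)!}\le e^{Ck}.\qquad\square$$

## 4 Approximation Theory: Why Many Orders Help

Fix a smooth, non-affine activation $\sigma$, such as GELU or tanh.

**Theorem 4.1 (Exponential Rate).** Under Assumption 2.1, there is $A_0$ such that, for all small $\varepsilon$, some $\partial$-FNO is $(\varepsilon,\varepsilon^{A_0})$-accurate for $\mathcal G_{\rm B}$ and satisfies

$$k\le W\le C\log(1/\varepsilon),\qquad N\le C\sqrt{\log(1/\varepsilon)}.$$

Its weights are at most $\varepsilon^{-C}$ in magnitude, and its error bound also holds in $L^\infty$.

*Proof.* On $B_s$ we have $\|V\|_\infty\le M$ for a constant $M$. Hence $e^{-M}\le\theta\le e^M$ and $|\theta'|\le C$. We evaluate (2) in four stages, each with uniform error $O(\varepsilon)$.

1. The lifting forms $-\frac1{2\nu}\sum_jc_jv_j$, using Theorem 3.1 with $q=1$. This is within $C(e^{-ck}+e^{Ck}\eta)$ of $V$. Take $k=\lceil c^{-1}\log(1/\varepsilon)\rceil$, and then take $A_0$ large.
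2. Apply the Taylor polynomial of $\exp$ of degree $O(\log(1/\varepsilon))$.
3. Apply the multiplier $e^{-\nu T\xi^2}(1,i\xi)$ on $|\xi|\le C\sqrt{\log(1/\varepsilon)}$ to obtain $(\theta,\theta')$. Its entries have bounded absolute sum, and the omitted entries have absolute sum $O(\varepsilon)$.
4. With $Y=2e^M$, truncate $1/\theta=Y^{-1}\sum_j(1-\theta/Y)^j$ after $O(\log(1/\varepsilon))$ terms. Multiply by $-2\nu\theta'$.

By Horner's rule, stages 2–4 form a chain of $O(\log(1/\varepsilon))$ steps on a fixed number of uniformly bounded channels. Apart from stage 3, each step is a pointwise polynomial of degree at most two with bounded coefficients. Every step is $C$-Lipschitz in the uniform norm on a unit neighborhood of its inputs.

We realize the steps by the standard finite-difference device (see [4]). Choose $t_1,t_2$ with $\sigma'(t_1)\ne0$ and $\sigma''(t_2)\ne0$. For bounded $y$,

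$$y=\frac{\sigma(t_1+hy)-\sigma(t_1)}{h\sigma'(t_1)}+O(h),\qquad y^2=\frac{\sigma(t_2+hy)-2\sigma(t_2)+\sigma(t_2-hy)}{h^2\sigma''(t_2)}+O(h).$$

Products follow by polarization. Each step thus becomes one layer of bounded width, whose affine output is absorbed into the next layer. The accumulated error is $h\,C^{O(\log(1/\varepsilon))}$, which is at most $\varepsilon$ when $h$ is a large fixed power of $\varepsilon$. Rescaling $\varepsilon$ by a constant completes the proof. $\square$

**Remark 4.2 (Sub-Physical Orders).** The theorem holds for every $b>0$. Orders arbitrarily far below the physical order $m=2$ therefore suffice. This statement about approximation is independent of the statistical argument in [1].

## 5 The Obstruction: Why $k\gtrsim\log(1/\varepsilon)$

### 5.1 The Core Difficulty

Showing that $k$ features cannot reproduce $D^{-1}u$ would not give a lower bound. The Burgers output is very smooth, so $O(\sqrt{\log(1/\varepsilon)})$ numbers describe it. We must rule out every way of computing those numbers by adaptive nonlinear integrals. Moreover, fractional features are nonlocal, so every location holds information about the whole input.

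We use an input made of two trains of bumps, one wide and one narrow, with common centers. The wide train has a non-negligible antiderivative at the centers, but all its features nearly vanish there. The features of the narrow train nearly vanish away from the centers. No location sees both trains, yet the exponential in (2) couples them.

### 5.2 Hidden Profiles and Collisions

**Lemma 5.1 (Hidden Profile).** Fix an integer $P\ge2$ and $\varphi\in C_c^\infty(-1,1)$ such that $\psi=\varphi^{(P)}$ has $\psi(0)=1$. There is a constant $C_P$ with the following properties.

(i) $|D^\alpha\psi(y)|\le C_P(1+|y|)^{-P}$ for all $\alpha\in[0,b+1+P]$.

(ii) For any $\beta_0,\dots,\beta_k\in[0,b]$, there is $\Psi\in C_c^\infty(-1,1)$ with $\int\Psi=0$ and $\Psi(0)=1$ such that, with $\Gamma=e^{C_P(k+1)}$,

$$\|\Psi\|_{C^P}\le\Gamma,\qquad|D^{1+\beta_j}\Psi(y)|\le\Gamma\min(|y|^P,|y|^{-P})\quad(0\le j\le k).$$

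*Proof.* **Part (i).** The Fourier transform $(i\xi)^{\alpha+P}\hat\varphi(\xi)$ has integrable derivatives up to order $P$, uniformly in $\alpha$.

**Part (ii).** We cancel the unwanted orders by dilations, as in Richardson extrapolation. With $J=P(k+1)$, let

$$E(z)=\prod_{j=0}^k\prod_{l=0}^{P-1}\frac{1-2^{-(1+\beta_j+l)}z}{1-2^{-(1+\beta_j+l)}}=\sum_{i=0}^Je_iz^i,\qquad\Psi(y)=\sum_{i=0}^Je_i\,\psi(2^iy).$$

Then $\sum_i|e_i|\le3^J$ and $D^\alpha\Psi(y)=\sum_ie_i2^{i\alpha}(D^\alpha\psi)(2^iy)$. For $\alpha\in[0,b+1+P]$, part (i) gives

$$|D^\alpha\Psi(y)|\le C\,3^J2^{J\alpha}(1+|y|)^{-P}.$$

Also $D^\alpha\Psi(0)=E(2^\alpha)D^\alpha\psi(0)$. Hence $\Psi(0)=1$, while $D^{1+\beta_j}\Psi$ and its first $P-1$ derivatives vanish at $0$. Taylor's theorem gives the bound $\Gamma|y|^P$ after enlarging $C_P$. $\square$

The next lemma treats a set and its complement as two parties exchanging real numbers, in the spirit of Abelson [15]. In place of his differentiability assumptions we use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [16].

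**Lemma 5.2 (Collision).** Let $\mathcal N$ have $N$ global variables, let $n=4N+6$, and let $X\subset\mathbb T$ be measurable. Let $f_t,g_t$ be bounded fields depending continuously on $t\in[-1,1]^n$ in the uniform norm, with $f_t=0$ on $X^c$ and $g_t=0$ on $X$. Let $H:[-1,1]^n\to\mathbb R^2$ be continuous. Then some $t$, with at least $n/4$ coordinates equal to $1$, satisfies

$$H(t)=H(-t),\qquad\mathcal N[f_t+g_t]=\mathcal N[f_{-t}+g_t]\ \text{ on }X^c.$$

*Proof.* Identify the sphere $\mathbb S^{2N+2}$ with the polynomials $p$ of degree at most $2N+2$ whose coefficient vector has norm one. At least $n/2$ of the values $p(1),\dots,p(n)$ are nonzero. By compactness, the $(n/2)$-th largest modulus is at least some $r>0$ on the whole sphere. Clip $p(i)/r$ to $[-1,1]$. This defines a continuous odd map $p\mapsto t$ whose values have at least $n/2$ coordinates equal to $\pm1$.

Split each integral into

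$$a_j(t,z)=\int_XF_j(x,f_t(x),z)\,dx,\qquad\tilde a_j(t,z)=\int_{X^c}F_j(x,g_t(x),z)\,dx.$$

Define recursively

$$\bar z_j(t)=\tfrac12\sum_\pm\big[a_j(\pm t,\bar z_{<j}(t))+\tilde a_j(\pm t,\bar z_{<j}(t))\big].$$

Each $\bar z_j$ is continuous and even. Consequently the $2N+2$ real quantities

$$a_j(t,\bar z_{<j}(t))-a_j(-t,\bar z_{<j}(t)),\qquad\tilde a_j(t,\bar z_{<j}(t))-\tilde a_j(-t,\bar z_{<j}(t)),\qquad H(t)-H(-t)$$

are continuous odd functions of $p$. By Borsuk–Ulam they have a common zero.

At that zero, induction on $j$ shows that all four fields $f_{\pm t}+g_{\pm t}$, with independent signs, have global variables $\bar z(t)$. Replace $t$ by $-t$ if necessary, so that at least $n/4$ coordinates equal $1$. The two fields in the statement agree on $X^c$ and share their global variables, so their outputs agree on $X^c$. $\square$

### 5.3 The Optimal Number of Orders

**Theorem 5.3 (Few Orders Force an Algebraic Cost).** Under Assumption 2.1, for all $A,\delta>0$ there is $c>0$ such that, for all small $\varepsilon$, every $(\varepsilon,\varepsilon^A)$-accurate $\partial$-NO for $\mathcal G_{\rm B}$ satisfies

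$$\boxed{k> c\log(1/\varepsilon)\quad\text{or}\quad N\ge\varepsilon^{-\frac1{3s+3}+\delta}.}$$

The proof is in Appendix B. Together with (1) and Theorem 4.1, it gives the main conclusion.

**Corollary 5.4 (Optimal Size).** Fix $A\ge A_0$. The least size of an $(\varepsilon,\varepsilon^A)$-accurate $\partial$-FNO for $\mathcal G_{\rm B}$ is $\Theta(\log(1/\varepsilon))$. The same holds with the error measured in any $L^p$, $1\le p\le\infty$.

In this setting there are three consequences.

1. **Fractional is exponentially better.** Integer orders in $[0,b]$ require size $\varepsilon^{-\Omega(1)}$, whereas fractional orders allow size $O(\log(1/\varepsilon))$.
2. **A few learned orders cannot capture the gain.** The algebraic bound holds for every fixed $k$, even if the orders are tuned to $\varepsilon$.
3. **Equal spacing is enough.** Optimizing the orders saves at most a constant factor in size.

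## 6 Beyond Burgers: Where the Gain Stops

In (2) the antiderivative is taken before the nonlinearity, so input features can supply it. In Darcy flow it is taken afterwards. The features then recover the part of the solution that is linear in the high frequencies of $u$, but they miss the quadratic part.

**Theorem 6.1 (Darcy).** Under Assumption 2.1, fix $\delta>0$. The following hold for $\mathcal G_{\rm D}$ and all small $\varepsilon$.

**(i) Few orders.** For each $A$ there is $c>0$ such that every $(\varepsilon,\varepsilon^A)$-accurate $\partial$-NO with $k\le c\log(1/\varepsilon)$ has $N\ge\varepsilon^{-1/(s+1)+\delta}$. For large $A$, this accuracy is attained with $k=0$ and $N\le C\varepsilon^{-1/(s+1)}$.

**(ii) Any number of orders.** For each $A$, every $(\varepsilon,\varepsilon^A)$-accurate $\partial$-NO has $N\ge\varepsilon^{-1/(2s+1)+\delta}$. For $A$ large in terms of $\delta$, this accuracy is attained with $k\le C\log(1/\varepsilon)$ and $N\le\varepsilon^{-1/(2s+1)-\delta}$.

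These upper bounds use general backbones. They count orders and global variables, but not the cost of the pointwise maps.

**Theorem 6.2 (Transport).** Under Assumption 2.1, for all $A,\delta>0$ and small $\varepsilon$, every $(\varepsilon,\varepsilon^A)$-accurate $\partial$-NO for $\mathcal G_{\rm tr}$ has $N\ge\varepsilon^{-1/s+\delta}$, whatever the value of $k$. For large $A$, an FNO with $k=0$ and $W\le C\varepsilon^{-1/s}$ attains this accuracy.

Both theorems are proved in Appendix C. By Theorem 6.2 and (1), for $\partial$-FNOs at polynomial precision, the exponent $s$ that [1] gives for $d=1$ cannot be raised for all PDEs at once.

## 7 Discussion

The results identify the number of orders as a resource in its own right. They also suggest a change to the architecture. Admitting the single order $-1$ would replace stage 1 of Theorem 4.1, and Theorem 5.3 measures the price of excluding it.

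**Limitations.** The bounds are worst-case, one-dimensional, and stated in the continuum. They do not address training or sample size. The constants depend on the viscosity, and the constant in Corollary 5.4 is not determined. We do not claim that the exponent $3s+3$ in Theorem 5.3 is sharp. Whether the lower bounds persist for exact features with no stability requirement remains open.

## Appendix A: Common Setup for the Lower Bounds

**Parameters.** Consider an $(\varepsilon,\varepsilon^A)$-accurate $\partial$-NO. Put $n=4N+6$ and $\lambda=\varepsilon^{-\kappa}$, with $\kappa\in(0,1)$. Each lower bound has the form $N\ge\varepsilon^{-1/\mu+\delta}$ with $\mu>1/2$, so we may assume $n\le\varepsilon^{-2}$. It suffices to prove

$$\varepsilon\ge c\,n^{-\mu}\lambda^{-C_s}\tag{3}$$

with $C_s$ depending only on $s$. The bound on $N$ then follows for small $\varepsilon$, provided $\kappa<\mu\delta/C_s$.

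Fix such a $\kappa$. Next fix an integer $P$ with

$$\kappa P>A+5(s+b)+12,$$

and take $\psi$ from Lemma 5.1. The profile $\Psi$ is used only when $k\le c\log(1/\varepsilon)$. In that case we choose this last constant $c$ so small that $\Gamma\le\lambda^{1/2}$ for small $\varepsilon$. All $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform over the networks considered.

**Bump trains.** The Fourier series of $G$ shows that $G(0)>G(\pi)$. Fix $L_0\in(0,1)$ and $\gamma_0>0$ with

$$G(-x)-G(\pi-x)\ge\gamma_0\quad\text{for }x\in[0,L_0].\tag{4}$$

Let $\Delta=L_0/(n+1)$ and $x_i=i\Delta$ for $1\le i\le n$. Let $\varrho(x)$ be the distance in $\mathbb T$ from $x$ to the set $\{x_i\}$. The two widths are

$$\ell_1=\Delta/\lambda,\qquad\ell_2=\Delta/\lambda^3\ge c\,\varepsilon^5.$$

For $\chi\in\{\psi,\Psi\}$, $\ell\in\{\ell_1,\ell_2\}$ and $t\in[-1,1]^n$, define the mean-zero periodic function

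$$S_{\chi,\ell}(t)(x)=\sum_{i=1}^nt_i\,\chi\big((x-x_i)/\ell\big),\qquad x\in[0,2\pi).$$

Write $t^+$ for the coordinatewise positive part of $t$.

The bumps have disjoint supports, so the $j$-th derivative of the train is bounded by $\|\chi\|_{C^P}\ell^{-j}$ for $j\le P$. Interpolation gives

$$\|S_{\chi,\ell}(t)\|_{H^\tau}\le C\|\chi\|_{C^P}\,\ell^{-\tau}\qquad(0\le\tau\le P).\tag{5}$$

**Where the features are negligible.** By Poisson summation,

$$D^\alpha S_{\chi,\ell}(t)(x)=\ell^{-\alpha}\sum_{i=1}^n\sum_{l\in\mathbb Z}t_i\,(D^\alpha\chi)\big((x-x_i-2\pi l)/\ell\big).$$

Distinct arguments in this sum differ by at least $\lambda$. In the region (6) below, every argument has modulus at least $\lambda/8$. In the region (7) the same holds, except for at most one argument of modulus at most $1/\lambda$.

Lemma 5.1 therefore bounds the two expressions by $C\ell^{-b-1}\lambda^{-P}$ and $C\Gamma\ell_1^{-b-1}\lambda^{-P}$, respectively. By the choice of $P$,

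$$D^\alpha S_{\psi,\ell}(t)=o(\varepsilon^A)\quad\text{on }\{\varrho\ge\lambda\ell/8\},\qquad0\le\alpha\le b+1,\tag{6}$$

$$D^{1+\beta_j}S_{\Psi,\ell_1}(t)=o(\varepsilon^A)\quad\text{outside }X_*=\{\Delta/\lambda^2<\varrho<\Delta/2\},\qquad0\le j\le k.\tag{7}$$

Estimate (6) does not involve $k$.

**Using a collision.** Let $t$ be given by Lemma 5.2. Suppose that $u_\pm\in B_s$ satisfy $\Phi[u_\pm]=f_{\pm t}+g_t+o(\varepsilon^A)$ uniformly. Accuracy and the triangle inequality then give

$$\|\mathcal G[u_+]-\mathcal G[u_-]\|_{L^1(X^c)}\le2\varepsilon.\tag{8}$$

## Appendix B: Proof of Theorem 5.3

Assume $k\le c\log(1/\varepsilon)$, with $c$ as in Appendix A.

**Step 1: The inputs.** Put $a=\ell_2^{s+1}/\lambda$ and

$$V_1=aS_{\Psi,\ell_1}(t),\qquad V_2=aS_{\psi,\ell_2}(t^+),\qquad u_\pm=-2\nu(\pm V_1+V_2)'.$$

By (5), $\|u_\pm\|_{H^s}\le C\Gamma/\lambda=o(1)$. Thus $u_\pm\in B_s$.

**Step 2: The network cannot separate them.** Apply Lemma 5.2 with $X=X_*$ and

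$$f_t=\mathbf 1_X\Phi[-2\nu V_1'],\qquad g_t=\mathbf 1_{X^c}\Phi[-2\nu V_2'],\qquad H(t)=\big((G*e^{V_1})(y)\big)_{y\in\{0,\pi\}}.$$

The features of $V_1'$ are negligible on $X^c$ by (7). Those of $V_2'$ are negligible on $X$ by (6), because $\varrho>\lambda\ell_2$ there. So (8) holds.

Let $\theta_\pm=G*e^{\pm V_1+V_2}$. Integrating (2) over $[\pi,2\pi]\subset X^c$ yields

$$\Big|\log\frac{\theta_+(0)}{\theta_-(0)}-\log\frac{\theta_+(\pi)}{\theta_-(\pi)}\Big|\le\frac\varepsilon\nu.\tag{9}$$

**Step 3: The equation does separate them.** For $y\in\{0,\pi\}$ put $w_y(x)=2G(y-x)\sinh V_1(x)$. The identity $H(t)=H(-t)$ says that $\int w_y=0$. Therefore

$$\theta_+(y)-\theta_-(y)=\int w_ye^{V_2}=\int w_yV_2+\int w_y\,(e^{V_2}-1-V_2).$$

Since $a\Gamma\le1$, we have $\|w_y^{(P)}\|_\infty\le C\ell_1^{-P}$. Using $\psi=\varphi^{(P)}$ and integrating by parts $P$ times,

$$\Big|\int w_yV_2\Big|\le Cn\,a\,\ell_2(\ell_2/\ell_1)^P=Cn\,a\,\ell_2\lambda^{-2P}=o(n\,a^3\ell_2).$$

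The last step uses $a\ge c\,\varepsilon^{5s+6}$ and $\kappa P>5s+6$.

On the $i$-th narrow bump, $|x-x_i|\le\ell_2$, so $\Psi((x-x_i)/\ell_1)=1+O(\Gamma\lambda^{-2})$. There

$$w_y=2a\big(t_iG(y-x_i)+o(1)\big),\qquad e^{V_2}-1-V_2=\tfrac12V_2^2\,(1+o(1)).$$

The integral of $V_2^2$ over this bump is $a^2(t_i^+)^2\ell_2\|\psi\|_{L^2}^2$. Summing over the bumps,

$$\theta_+(y)-\theta_-(y)=a^3\ell_2\Big(\|\psi\|_{L^2}^2\sum_i(t_i^+)^3\,G(y-x_i)+o(n)\Big).$$

**Step 4: Conclusion.** Because $\theta_\pm=1+o(1)$, the same expansion holds for $\log(\theta_+(y)/\theta_-(y))$. At least $n/4$ of the $t_i$ equal $1$. Subtract the expansions at $y=0$ and $y=\pi$, and use (4) and (9):

$$\varepsilon\ge c\,n\,a^3\ell_2\ge c\,n^{-3s-3}\lambda^{-9s-15}.$$

This is (3) with $\mu=3s+3$. $\square$

## Appendix C: Proofs of Theorems 6.1 and 6.2

### C.1 Lower Bounds

Throughout, $g_t=0$, and $H=0$ unless specified. All inputs lie in $B_s$ by (5).

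**Darcy, few orders.** Put $a=\ell_1^{s+1}/\lambda$, $U=aS_{\Psi,\ell_1}(t)$ and $u_\pm=\pm U'$. Apply Lemma 5.2 with $X=X_*$, $f_t=\mathbf 1_X\Phi[U']$ and $H(t)=(I_{U'}(2\pi),0)$. Then (7) gives (8).

The two pressures have the same denominator $Z=2\pi+o(1)$, so

$$\mathcal G_{\rm D}[u_-](x)-\mathcal G_{\rm D}[u_+](x)=\frac2Z\int_0^x\sinh U'=\frac2Z\big(U(x)+O(\|U'\|_\infty^3)\big).$$

Here $\|U'\|_\infty^3\le a\,\ell_1^{2s-1}\Gamma^3\lambda^{-2}=o(a)$. The intervals $|x-x_i|\le\Delta/\lambda^2$ lie in $X^c$, and $U=a(t_i+o(1))$ on them. Hence

$$\varepsilon\ge c\,n\Delta\lambda^{-2}a\ge c\,n^{-s-1}\lambda^{-s-4}.$$

**Darcy, any number of orders.** Put $a=\ell_1^s/\lambda$ and

$$u_t(x)=aS_{\psi,\ell_1}(t^+)(x)+aS_{\psi,\ell_1}((-t)^+)(x-\Delta/2),\qquad u_\pm=u_{\pm t}.$$

Take $X^c=\bigcup_i[x_i+\Delta/8,\ x_i+3\Delta/8]$ and $f_t=\mathbf 1_X\Phi[u_t]$. Then (6) gives (8).

Changing the sign of $t$ moves the $i$-th bump between the sites $x_i$ and $x_i+\Delta/2$. This preserves the integral of $e^{-u}$ over each pair of sites. It therefore preserves the denominator, which is $2\pi+o(1)$. If $t_i=1$, then on the $i$-th interval of $X^c$,

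$$I_{u_+}-I_{u_-}=\ell_1\int(e^{-a\psi}-1)=\tfrac12\ell_1a^2\|\psi\|_{L^2}^2(1+o(1)),$$

since $\int\psi=0$. Hence

$$\varepsilon\ge c\,n\Delta\ell_1a^2\ge c\,n^{-2s-1}\lambda^{-2s-3}.$$

**Transport.** With the same $a$, take $u_\pm=\pm aS_{\psi,\ell_1}(t)$, $X^c=[\pi,2\pi)$ and $f_t=\mathbf 1_X\Phi[u_+]$. Again (6) gives (8). The transported bumps lie in $X^c$, so

$$\varepsilon\ge c\,n\,\ell_1a\ge c\,n^{-s}\lambda^{-s-2}.$$

In each case we have proved (3) with the required $\mu$.

### C.2 Upper Bounds

Let $\Pi_K$ be the Fourier projection onto $|\xi|\le K$.

**Transport.** Apply the multiplier $(-1)^\xi$ on $|\xi|\le K$, and pass the result through $\sigma$ using the approximate identity from §4. The $L^2$ error is $O(K^{-s}+\eta+h)$, provided $K\eta\le1$. Take $K\asymp\varepsilon^{-1/s}$ and $h\asymp\varepsilon$.

**Darcy, reduction.** Write $w=e^{-u}$. Comparing derivatives and means gives

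$$I_u(x)=\hat w(0)(x-\pi)+D^{-1}w(x)+\frac1{2\pi}\int_0^{2\pi}(2\pi-y)w(y)\,dy.$$

Also $I_u(2\pi)=2\pi\hat w(0)\ge2\pi$ by Jensen's inequality, so we may clip the denominator below at $1$ to keep the readout continuous. At the cost of two global variables, it suffices to approximate $D^{-1}w$. Since $H^s$ is a Banach algebra, $w$ and $e^{-\Pi_Ku}$ are bounded in $H^s$, uniformly in $u\in B_s$ and $K$.

**Darcy, no features.** The function $D^{-1}\Pi_Kw$ uses $O(K)$ global variables and has $L^2$ error $O(K^{-s-1})$. Perturbing $u$ by $\eta$ adds $O(\eta)$. Take $K\asymp\varepsilon^{-1/(s+1)}$.

**Darcy, many orders.** We linearize around the low frequencies, following Bony's paralinearization [17]. An architecture based on that idea appears in [18].

Fix $\tau>0$ and an integer $q\ge(2s+1)/\tau$. For an integer $M\ge2$ put $K=\lceil M^{1+\tau}\rceil$ and

$$h=u-\Pi_Ku,\qquad w_0=e^{-\Pi_Ku},\qquad g=\Pi_Mw_0.$$

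Then $w=w_0-gh+r$, where

$$r=w_0(e^{-h}-1+h)+(g-w_0)h.$$

Both $h$ and $g-w_0$ have $L^2$ norm $O(M^{-s})$, and $h$ and $w_0$ are uniformly bounded. So $\|r\|_{L^1}\le CM^{-2s}$.

Let $J_K$ be convolution with a Jackson kernel of degree at most $K$. Jackson's inequality $\|f-J_Kf\|_{L^1}\le CK^{-1}\|f'\|_{L^1}$ gives

$$\|D^{-1}r-J_KD^{-1}r\|_{L^1}\le CM^{-2s-1}.$$

The spectra of $g$ and $h$ lie in $|\xi|\le M$ and $|\xi|>K$, so every product in the next identity has mean zero. Differentiating both sides then verifies

$$D^{-1}(gh)=\sum_{l=0}^{q-1}(-1)^lg^{(l)}D^{-l-1}h+(-1)^qD^{-1}\big(g^{(q)}D^{-q}h\big).$$

The last term has $L^1$ norm at most $C(M/K)^q\le CM^{-2s-1}$. Up to an $L^1$ error $O(M^{-2s-1})$, therefore, $D^{-1}w$ equals

$$D^{-1}w_0+J_KD^{-1}r-\sum_{l=0}^{q-1}(-1)^lg^{(l)}\big(D^{-l-1}u-D^{-l-1}\Pi_Ku\big).\tag{10}$$

Take as global variables the Fourier coefficients of $u$ for $|\xi|\le2K$ and those of $w$ for $|\xi|\le K$. They continuously determine $\Pi_Ku$, $w_0$, $g$, and $\hat r(\xi)$ for $|\xi|\le K$.

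The only other quantities in (10) are $D^{-1}u,\dots,D^{-q}u$. Since $\|g^{(l)}\|_\infty\le CM^l$, it is enough to know them within $M^{-q-2s-1}$. Theorem 3.1 supplies all of them from one set of $k=O(\log M)$ orders, with coefficient sums at most $M^C$.

Finally, a feature perturbation of size $\eta\le1/K$ changes each global variable by $O(\eta)$. It changes $\Pi_Ku$ and $w_0$ by $O(K\eta)$ uniformly, and hence the computed value of (10) by at most $K^C\eta$. Take $M\asymp\varepsilon^{-1/(2s+1)}$, $\tau<\delta$, and $A$ large. The resulting $\partial$-NO is $(\varepsilon,\varepsilon^A)$-accurate, with $k=O(\log(1/\varepsilon))$ and $N=O(K)\le\varepsilon^{-1/(2s+1)-\delta}$. $\square$
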